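# Scheduling Multi-Server Jobs Locally with Cube-Root Regrets under Strongly Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** OgaSched, proposed by Zhao et al., allocates resources to multi-server jobs on a bipartite graph and has regret $O(\sqrt T)$ over $T$ time slots. It is a local policy: one exchange of messages between adjacent job types and servers per slot suffices to run it. We determine how far its regret can be improved under this restriction. Suppose that the utilities are strongly concave, that degrees, demands and the number of resource types are bounded, and that $m$ exchanges are allowed per slot. We design a policy whose regret per job type is $O((T\log T/m^2)^{1/3}+\log T)$ on every graph and every arrival trajectory. For steady arrivals, a class that excludes widespread late starts, the bound is $O((T/m^2)^{1/3}+\log T)$. We prove that the latter bound is optimal up to a constant factor, on even rings of at least $2\pi(mT)^{1/3}$ job types with the logarithmic utility. The optimal exponent for one exchange per slot is therefore $1/3$. In contrast, OgaSched started from the equal split has regret $\Omega(\sqrt T)$ per job type on long rings, for every step-size schedule fixed in advance.

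**Index Terms.** Multi-server job, online scheduling, locality, accelerated gradient, regret lower bound.

## 1 Introduction

A multi-server job draws resources from several servers at once, and service locality decides which servers it may use. Zhao et al. [1] model this with a bipartite graph between job types and servers. A job earns a concave gain from the resources it receives and pays for its dominant communication overhead. Their algorithm OgaSched runs projected gradient ascent, with the projections carried out in parallel, and its regret against the best stationary allocation is $O(\sqrt T)$. They give no lower bound.

Three of the four utilities in [1] are strongly concave on bounded intervals, so one may hope for logarithmic regret. A central scheduler can indeed achieve it. OgaSched, however, needs no central scheduler, because each server updates its own allocation from the messages of adjacent job types. We ask for the best regret that is compatible with this property. There are three difficulties.

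- *The reward is not strongly concave in the decision.* The gain depends on the total that a job receives. Shifting resources along a long path changes many allocations and very few totals.
- *Distant arrivals matter.* For the same reason, the best allocation at a server can depend on job types far away. Known regret bounds for decentralized learning deteriorate with the diameter or the spectral gap of the network.
- *Delay alone does not give a lower bound.* The usual argument repeats one random reward for a block of slots. Here a server sees a nearby imbalance at once and can exploit it for the rest of the block, thereby beating the stationary benchmark.

We overcome the first two by letting servers run an accelerated method against slowly moving targets chosen by the job types. For the third, we construct traffic in which arrivals stop along a random front that moves at least as fast as the messages. The contributions are as follows.

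- We propose AccSched, which sends the same amount of data per exchange as OgaSched. For strongly concave utilities, with bounded degrees, demands and number of resource types, its regret per job type is $O((T\log T/m^2)^{1/3}+\log T)$ on every graph. The factor $(\log T)^{1/3}$ disappears for steady arrivals (Theorem 1). The non-smooth overhead term is included.
- We prove that every local policy has regret $\Omega((T/m^2)^{1/3})$ per job type on rings of length at least $2\pi(mT)^{1/3}$, when $T\ge \max\{27,m^2\}$. This holds for every smooth concave utility whose net marginal gain at the equal split is positive, even with unbounded messages and shared randomness (Theorem 2). For the logarithmic utility and steady arrivals, we obtain the minimax regret on such rings of even length up to absolute constants (Theorem 3).
- We show that tuning OgaSched does not suffice. On even rings of length at least $4\pi\sqrt T$, with the logarithmic utility and an equal initial split, every predetermined step-size schedule has regret $\Omega(\sqrt T)$ per job type (Theorem 4).

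Sec. 2 states the model. Sec. 3 presents AccSched and its analysis, and Sec. 4 proves the lower bounds. Sec. 5 discusses related works and Sec. 6 concludes.

## 2 Bipartite Scheduling with Local Information

Table 1 lists the main notation.

**Table 1.** Key notation.

| Notation | Description |
|---|---|
| $\mathcal G=(\mathcal L,\mathcal R,\mathcal E)$ | Graph of job types (ports) and servers |
| $x(t)$, $y(t)$ | Arrivals and allocation in slot $t$ |
| $X_l(t)$ | Number of arrivals at port $l$ in slots $1,\dots,t$ |
| $s=Ay$ | Loads, i.e., totals received by the ports |
| $m$ | Number of exchanges per slot |
| $G$, $\mu$ | Bounds on slope and curvature |
| $H$, $C$ | Scale parameters, defined in (2) |
| $\Lambda$ | Lateness of a trajectory, defined in (3) |

### 2.1 Online Bipartite Scheduling

We use the model of [1]. Port $l$ is adjacent to the servers in $\mathcal R_l$, server $r$ is adjacent to the ports in $\mathcal L_r$, and there are $K$ resource types. The feasible allocations form the set

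$$\mathcal Y=\Big\{y:\ 0\le y^k_{(l,r)}\le a_l^k,\quad \sum_{l\in\mathcal L_r}y^k_{(l,r)}\le c_r^k\Big\},$$

which is a product over servers. In slot $t$, the policy chooses $y(t)\in\mathcal Y$, and then the arrivals $x(t)\in\{0,1\}^{\mathcal L}$ are revealed.

The *load* of port $l$ in resource $k$ is $s_l^k=\sum_{r\in\mathcal R_l}y^k_{(l,r)}$. We write $s=Ay$. There are $N=|\mathcal L|K$ loads, and $\|A\|^2=d:=\max_l|\mathcal R_l|$.

### 2.2 Gain and Overhead

The reward is that of [1, Eq. (7)]:

$$q(x,y)=\sum_{l\in\mathcal L}x_l\Big[\sum_{k}f_k(s_l^k)-\max_k\beta_ks_l^k\Big].\tag{1}$$

The analysis in [1] also assumes that $f_k$ separates over servers. We drop that assumption, since it forces $f_k$ to be linear on the loads of any port served by two servers. Our results concern (1), and not the variant that applies a nonlinear utility to each edge separately.

**Definition 1** (Diminishing Returns). The setup has diminishing returns if each $f_k$ is differentiable and $\mu$-strongly concave on a closed interval $I_k$ containing all feasible loads of type $k$, with $0\le f_k'\le G$ on $I_k$ and $0\le\beta_k\le G$.

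The logarithmic, reciprocal and polynomial utilities of [1] qualify, and the linear one does not. Note that $I_k$ has length at most $G/\mu$. Let $D>0$ be the Euclidean diameter of $\mathcal Y$, and put

$$H=DG\sqrt{Nd},\qquad C=NG^2/\mu.\tag{2}$$

The argument of [1], applied to (1), gives regret $H\sqrt T$. If $d$, $K$, $G$, $1/\mu$ and the demands are bounded, then both $H$ and $C$ are $O(|\mathcal L|)$.

### 2.3 Regret of Local Policies

The regret on a trajectory $x(1),\dots,x(T)$ is

$$R_T=\max_{y\in\mathcal Y}\sum_{t}q(x(t),y)-\mathbb E\sum_tq(x(t),y(t)),$$

where the expectation is over the randomness of the policy. In one *exchange*, servers send messages to adjacent ports and the ports reply. Information thus travels at most two edges per exchange.

**Definition 2** (Local Policy). Let $m\ge1$ be an integer. A policy is $m$-local if the allocation of each server $r$ in slot $t$ is a function of a shared random seed and of those $x_l(t')$ with $t'<t$ and $\operatorname{dist}(l,r)\le 2m(t-t')$.

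The graph, the utilities and $T$ may be known to everyone. Any protocol with $m$ exchanges between consecutive slots is $m$-local. In particular, OgaSched with predetermined step sizes is $1$-local.

## 3 Accelerated Online Gradient Ascent

### 3.1 Preliminaries

Our bound depends mildly on how late the ports receive their first arrivals.

**Definition 3** (Steady Arrivals). The lateness of a trajectory is

$$\Lambda=\frac1{|\mathcal L|}\sum_{l}\ \sum_{t:\,x_l(t)=1}\frac{\sqrt{t/T}}{X_l(t)}.\tag{3}$$

The trajectory is steady if $\Lambda\le6$.

**Proposition 1** (Lateness).

1. Every trajectory has $\Lambda\le\ln(eT)$.
2. If $X_l(t)\ge t/3$ for all $l,t$, the trajectory is steady.
3. If the vectors $x(t)$ are i.i.d., with any distribution, then $\mathbb E\Lambda\le2$. The trajectory is then steady with probability at least $2/3$.

*Proof.* The first claim is the harmonic sum. The second follows from $\sum_{t\le T}(tT)^{-1/2}\le2$. For the third, symmetry among the first $t$ slots gives $\mathbb E[x_l(t)/X_l(t)]\le1/t$, where $0/0=0$. The same sum and Markov's inequality finish the proof. ∎

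For a nonnegative vector $M$, viewed as a diagonal matrix, write $\|v\|_M^2=\sum_iM_iv_i^2$. A vector indexed by ports is extended to the loads by repeating each entry $K$ times.

Let $s_t=Ay(t)$, and let $k^*_l$ attain the maximum in (1) at $s_t$. Define

$$g_{t,l}^k=x_l(t)\big(f_k'(s_{t,l}^k)-\beta_k\mathbf 1\{k=k_l^*\}\big).$$

Port $l$ can compute these numbers, and $|g_{t,l}^k|\le Gx_l(t)$. With diminishing returns, every $y^*\in\mathcal Y$ with loads $s^*=Ay^*$ satisfies

$$q(x(t),y^*)-q(x(t),y(t))\le\langle g_t,s^*-s_t\rangle-\frac\mu2\|s^*-s_t\|_{x(t)}^2.\tag{4}$$

### 3.2 The AccSched Policy

Each port keeps a target $w$ for its loads and announces a price proportional to its shortfall. The servers respond to these prices by an accelerated projected gradient step.

Number the exchanges $j=1,\dots,mT$. Those following slot $t$ form the set $\mathcal J_t=\{m(t-1)+1,\dots,mt\}$. Given a parameter $0<\theta\le\sqrt T$, set

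$$\eta=\frac{mD^2}{H}\sqrt{\frac{\theta}{8T}},\qquad \tau_j=m\sqrt{1+\frac{\theta^2j}{mT}},\qquad \rho_j=\frac{\tau_j}{\eta d}.$$

Let $M_t$ have entries $\mu(1+X_l(t-1))$. Let $I$ be the box in which each load of type $k$ ranges over $I_k$, and let $\Pi$ denote Euclidean projection.

> **Algorithm 1: AccSched**
>
> Choose $y(1)\in\mathcal Y$. Set $v_0=z_0=y(1)$ and $w_0=Ay(1)$.
>
> For $t=1,\dots,T$, play $y(t)$, compute $g_t$, and do the following for each $j\in\mathcal J_t$.
>
> 1. The servers send $\hat y_j=(1-1/\tau_j)v_{j-1}+z_{j-1}/\tau_j$.
> 2. The ports set $w_j=\Pi_I\big((M_t+\rho_j)^{-1}(M_tw_{j-1}+g_t/m+\rho_jA\hat y_j)\big)$.
> 3. The ports send $\pi_j=\rho_je_j$, where $e_j=w_j-A\hat y_j$.
> 4. The servers set $z_j=\Pi_{\mathcal Y}(z_{j-1}+\eta A^{\top}\pi_j)$ and $v_j=(1-1/\tau_j)v_{j-1}+z_j/\tau_j$.
>
> Then set $y(t+1)=\frac1m\sum_{j\in\mathcal J_t}\hat y_j$.

Since $\tau_j\ge1$, all allocations are feasible. The policy is $m$-local. Each exchange sends one number per edge and resource in each direction, and uses the same projection as OgaSched.

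### 3.3 Regret Analysis

Fix $y^*\in\mathcal Y$, and write $s^*=Ay^*$ and $\Delta w_j=w_j-w_{j-1}$. We first bound the cost of tracking moving targets.

**Proposition 2** (Tracking). The iterates satisfy

$$\sum_j\langle\pi_j,s^*-w_j\rangle\le\frac{D^2}{2\eta}+\sum_j\Big[(\tau_j-1)\langle\pi_j,\Delta w_j\rangle-\frac{\rho_j}2\|e_j\|^2\Big].$$

*Proof.* Let $b_j=w_j-Av_j$, so that $b_0=0$. Steps 1 and 4 give

$$A(z_j-z_{j-1})=\tau_j(e_j-b_j),\qquad A(z_{j-1}-\hat y_j)=(\tau_j-1)(\Delta w_j+b_{j-1}-e_j).$$

Hence

$$s^*-w_j=A(y^*-z_j)+\tau_j(e_j-b_j)+(\tau_j-1)(\Delta w_j+b_{j-1}-e_j)-e_j.\tag{5}$$

We take the inner product of (5) with $\pi_j=\rho_je_j$. The optimality condition of the projection in Step 4 yields

$$\langle\pi_j,A(y^*-z_j)\rangle\le\frac{\|y^*-z_{j-1}\|^2-\|y^*-z_j\|^2-\|z_j-z_{j-1}\|^2}{2\eta}.$$

We also have

$$2\langle e_j,e_j-b_j\rangle=\|e_j\|^2-\|b_j\|^2+\|e_j-b_j\|^2,\qquad 2\langle e_j,b_{j-1}-e_j\rangle\le\|b_{j-1}\|^2-\|e_j\|^2.$$

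Since $\|A\|^2=d$,

$$\frac{\rho_j\tau_j}2\|e_j-b_j\|^2\le\frac{\rho_jd}{2\tau_j}\|z_j-z_{j-1}\|^2=\frac{\|z_j-z_{j-1}\|^2}{2\eta}.$$

Combining these relations gives

$$\begin{aligned}\langle\pi_j,s^*-w_j\rangle\le{}&\frac{\|y^*-z_{j-1}\|^2-\|y^*-z_j\|^2}{2\eta}+\frac{\tau_j(\tau_j-1)\|b_{j-1}\|^2-\tau_j^2\|b_j\|^2}{2\eta d}\\&+(\tau_j-1)\langle\pi_j,\Delta w_j\rangle-\frac{\rho_j}2\|e_j\|^2.\end{aligned}$$

Finally, $\tau_j^2-\tau_{j-1}^2=m\theta^2/T\le m\le\tau_j$, so $\tau_j(\tau_j-1)\le\tau_{j-1}^2$. Summing over $j$, the first fractions total at most $D^2/(2\eta)$ and the second at most zero. ∎

**Theorem 1** (Regret Upper Bound). With diminishing returns, on every graph and every trajectory, AccSched satisfies

$$R_T\le\frac Hm\sqrt{\frac{8T}\theta}+\frac{C\Lambda\theta}2+13C\ln(eT).\tag{6}$$

In particular, $\theta=(T/m^2)^{1/3}$ gives, on every steady trajectory,

$$R_T\le3(H+C)\Big(\frac T{m^2}\Big)^{1/3}+13C\ln(eT),\tag{7}$$

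and $\theta=\big(T/(m\ln(eT))^2\big)^{1/3}$ gives, on every trajectory,

$$R_T\le3(H+C)\Big(\frac{T\ln(eT)}{m^2}\Big)^{1/3}+13C\ln(eT).\tag{8}$$

*Proof.* Let $\bar w_t$ be the average of $w_j$ over $\mathcal J_t$. We bound the regret of these averages, then the cost of playing $s_t$ in their place, and then add the two.

1) *The regret of the targets.* For $j\in\mathcal J_t$, Step 2 maximizes

$$\langle g_t/m,w\rangle-\tfrac12\|w-w_{j-1}\|_{M_t}^2-\tfrac{\rho_j}2\|w-A\hat y_j\|^2$$

over $w\in I$. Therefore $\langle g_t/m-\pi_j-M_t\Delta w_j,\,w-w_j\rangle\le0$ for all $w\in I$. Taking $w=s^*$ gives

$$\langle g_t/m-\pi_j,s^*-w_j\rangle\le\tfrac12\big(\|s^*-w_{j-1}\|_{M_t}^2-\|s^*-w_j\|_{M_t}^2-\|\Delta w_j\|_{M_t}^2\big).$$

Taking $w=w_{j-1}$ gives

$$\langle\pi_j,\Delta w_j\rangle\le\langle g_t/m,\Delta w_j\rangle-\|\Delta w_j\|_{M_t}^2\le\frac{\|g_t\|_{M_t^{-1}}^2}{2m^2}-\frac12\|\Delta w_j\|_{M_t}^2.$$

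Sum the first inequality over $j$, add Proposition 2, and substitute the second inequality. Since $M_{t+1}-M_t=\mu x(t)$ and $\|s^*-w_0\|_{M_1}^2\le C$, we obtain

$$\sum_t\langle g_t,s^*-\bar w_t\rangle\le\frac{D^2}{2\eta}+\frac C2+\frac\mu2\sum_t\|s^*-w_{mt}\|_{x(t)}^2+S-\Gamma,\tag{9}$$

where

$$S=\sum_t\sum_{j\in\mathcal J_t}\frac{\tau_j}{2m^2}\|g_t\|_{M_t^{-1}}^2,\qquad \Gamma=\sum_t\sum_{j\in\mathcal J_t}\Big(\frac{\tau_j}2\|\Delta w_j\|_{M_t}^2+\frac{\rho_j}2\|e_j\|^2\Big).$$

When port $l$ has an arrival in slot $t$, its entries of $M_t$ equal $\mu X_l(t)$. Also, $\tau_j\le m(1+\theta\sqrt{t/T})$ on $\mathcal J_t$. Thus

$$S\le\frac C2\big(\ln(eT)+\theta\Lambda\big).\tag{10}$$

2) *The distance between targets and loads.* By (4) and (9), the regret against $y^*$ is at most $\frac{D^2}{2\eta}+\frac C2+S+F-\Gamma$, where

$$F=\sum_t\Big[\langle g_t,\bar w_t-s_t\rangle+\frac\mu2\big(\|s^*-w_{mt}\|_{x(t)}^2-\|s^*-s_t\|_{x(t)}^2\big)\Big].$$

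Fix one load coordinate, belonging to port $l$, and suppress its index. Put $V_t=\sum_{j\in\mathcal J_t}|\Delta w_j|$, with $\mathcal J_0=\varnothing$. For $t>1$, the load $s_t$ is the average of $w_j-e_j$ over $\mathcal J_{t-1}$, and $s_1=w_0$. Hence both $|\bar w_t-s_t|$ and $|w_{mt}-s_t|$ are at most

$$\zeta_t=V_t+V_{t-1}+\frac1m\sum_{j\in\mathcal J_{t-1}}|e_j|.$$

The numbers $s^*$, $s_t$ and $w_{mt}$ lie in an interval of length at most $G/\mu$. So this coordinate contributes at most $2G\zeta_t$ to $F$ in a slot with an arrival, and zero otherwise.

By Cauchy–Schwarz and $\tau_j\ge m$, the same coordinate contributes at least

$$\sum_t\tfrac12M_tV_t^2+\sum_j\tfrac{\rho_j}2e_j^2$$

to $\Gamma$. Charge half of $\frac12M_tV_t^2$ to slot $t$ and half to slot $t+1$. Charge the terms $\frac{\rho_j}2e_j^2$ with $j\in\mathcal J_t$ to slot $t+1$. Now use

$$2GV-\frac M4V^2\le\frac{4G^2}M,\qquad\frac{2G}m|e|-\frac\rho2e^2\le\frac{2G^2}{m^2\rho},\qquad M_{t-1}\ge\frac{M_t}2.$$

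The net contribution of a slot with an arrival is then at most

$$\frac{12G^2}{\mu X_l(t)}+\sum_{j\in\mathcal J_{t-1}}\frac{2G^2}{m^2\rho_j}.$$

Since $\tau_j\ge\theta\sqrt{mj/T}$, we have $\sum_j1/\tau_j\le2T/\theta$. Summing over slots and coordinates gives

$$F-\Gamma\le12C\ln(eT)+\frac{4NG^2d\,\eta T}{m^2\theta}.\tag{11}$$

3) *Combining the bounds.* By the choice of $\eta$, the last term of (11) and $D^2/(2\eta)$ both equal $\frac Hm\sqrt{2T/\theta}$. Adding $C/2$, (10) and (11) proves (6). Inequalities (7) and (8) follow from $\Lambda\le6$ and $\Lambda\le\ln(eT)$, respectively. ∎

The bound involves neither the diameter of $\mathcal G$ nor its spectral gap.

## 4 Lower Bounds

All our hard instances are rings. The ring $\mathcal C_n$ has ports and servers indexed by $\mathbb Z_n$, and server $r$ is adjacent to ports $r$ and $r+1$. There is one resource, and all demands and capacities equal $1$. A port with an arrival earns $u(s)=f(s)-\beta s$ from its load $s\in[0,2]$.

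If server $r$ gives $\frac12+\phi_r$ to port $r$ and $\frac12-\phi_r$ to port $r+1$, where $|\phi_r|\le\frac12$, the loads are $s_l=1+\phi_l-\phi_{l-1}$. The *equal split* is $\phi=0$.

Let $\omega\in(0,1]$ be a multiple of $2\pi/n$. For any phase $\psi$ and any $0\le\epsilon\le\omega/3$, the loads

$$s_l=1+\epsilon\cos(\omega l+\psi)\tag{12}$$

are feasible. Indeed, $\omega/3\le\sin(\omega/2)$, so we may take

$$\phi_r=\frac{\epsilon\,\sin(\omega(r+\frac12)+\psi)}{2\sin(\omega/2)}.$$

We will also use $\sum_l\cos(\omega l+\psi)=0$ and $\sum_l\cos^2(\omega l+\psi)=n/2$.

### 4.1 Arbitrary Local Policies

The following proposition holds on any graph. It describes traffic to which a local policy cannot react in time.

**Proposition 3** (Fast Fronts). Consider a block of $B$ consecutive slots in which port $l$ has arrivals in exactly the first $h(l)$ slots. Suppose that $h:\mathcal L\to\{0,\dots,B\}$ is independent of earlier arrivals and of the seed, and that

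1. $|h(l)-h(l')|\le\lceil\operatorname{dist}(l,l')/(2m)\rceil$ for all $l,l'$;
2. all the $h(l)$ have the same distribution, with mean $\bar h$.

Then every $m$-local policy has expected reward at most $\bar h\max_{y\in\mathcal Y}q(\mathbf 1,y)$ in the block.

*Proof.* Condition on the seed and the earlier arrivals, and number the slots of the block from $1$. Let $y^0(t)$ be the allocation that the policy would make if every port had an arrival in every slot of the block. It does not depend on $h$.

Suppose $t\le h(l)$ and $r\in\mathcal R_l$. Consider any $x_{l'}(t')$ in the block that is visible to $r$ in slot $t$. Then $\operatorname{dist}(l',l)\le2m(t-t')+1$. Distances between ports are even, so $\operatorname{dist}(l',l)\le2m(t-t')$. Condition 1 gives $h(l')\ge h(l)-(t-t')\ge t'$, that is, $x_{l'}(t')=1$.

Thus, whenever port $l$ has an arrival, all its servers act as in $y^0(t)$. By Condition 2, the expected reward is $\sum_t\Pr(h(l)\ge t)\,q(\mathbf 1,y^0(t))$, where the probability is the same for every $l$. The claim follows. ∎

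**Theorem 2** (Regret Lower Bound). Let $u$ be concave on $[0,2]$, with $\gamma=u'(1)>0$ and with $\nu$-Lipschitz derivative. Let $T\ge27$ and suppose that

$$Q:=\min\Big\{\Big(\frac T{m^2}\Big)^{1/3},\ \frac n{2\pi m}\Big\}\ge1.$$

For every $m$-local policy on $\mathcal C_n$, there is a steady trajectory on which

$$R_T\ge\frac{\gamma}{144}\min\Big\{1,\frac\gamma\nu\Big\}\,nQ.$$

*Proof.* We construct a random steady trajectory and bound the expected regret.

1) *The arrivals.* Let $\omega$ be the largest multiple of $2\pi/n$ not exceeding $1/(mQ)$. Then $1/(2mQ)\le\omega\le1/(mQ)$. Put $\alpha=1/(m\omega)\in[Q,2Q]$ and $B=3\lceil\alpha\rceil$, so that $B\le9Q\le T$.

Form $J=\lfloor T/B\rfloor\ge T/(18Q)$ blocks of length $B$. In block $b$, use

$$h_b(l)=\big\lfloor2\lceil\alpha\rceil+\alpha\cos(\omega l+\xi_b)+U_b\big\rfloor,$$

where $\xi_b$ is uniform on $[0,2\pi)$, $U_b$ is uniform on $[0,1)$, and all these variables are independent. In the leftover slots, every port has an arrival. Since $B/3\le h_b(l)\le B$, we have $X_l(t)\ge t/3$, and the trajectory is steady.

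2) *The reward of the policy.* The quantity inside the floor changes by at most $\alpha\omega=1/m$ between consecutive ports. Since $|\lfloor a\rfloor-\lfloor a'\rfloor|\le\lceil|a-a'|\rceil$, Condition 1 of Proposition 3 holds. The uniform phase gives Condition 2.

Every allocation has $\sum_ls_l\le n$, so $\sum_lu(s_l)\le nu(1)+\gamma\sum_l(s_l-1)\le nu(1)$. Let $\bar X=\mathbb EX_l(T)$, which does not depend on $l$. By Proposition 3, the policy earns at most $n\bar Xu(1)$ in expectation.

3) *The reward of the benchmark.* Write $Z=\sum_be^{i\xi_b}=|Z|e^{i\psi}$. Since $\mathbb E\lfloor a+U_b\rfloor=a$,

$$\mathbb E[X_l(T)\mid\xi]=\bar X+\alpha|Z|\cos(\omega l+\psi).$$

Use the stationary loads (12) with this phase $\psi$. From $u(1+\delta)\ge u(1)+\gamma\delta-\nu\delta^2/2$ and $X_l(T)\le T$, their conditional expected reward is at least

$$n\bar Xu(1)+\frac n2\gamma\epsilon\alpha|Z|-\frac n4\nu\epsilon^2T.$$

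We have $\mathbb E|Z|^2=J$ and $\mathbb E|Z|^4=2J^2-J$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb E|Z|^2)^{3/2}}{(\mathbb E|Z|^4)^{1/2}}\ge\sqrt{J/2},$$

and so $\alpha\,\mathbb E|Z|\ge\sqrt{QT}/6$.

Let $\kappa=\min\{1,\gamma/\nu\}$ and $\epsilon=\frac\kappa6\sqrt{Q/T}$. Since $T\ge m^2Q^3$, we have $\epsilon\le1/(6mQ)\le\omega/3$, as (12) requires. The expected regret is at least

$$nQ\Big(\frac{\gamma\kappa}{72}-\frac{\nu\kappa^2}{144}\Big)\ge\frac{\gamma\kappa}{144}\,nQ.$$

Some trajectory in the support attains this bound. ∎

### 4.2 The Minimax Regret

**Theorem 3** (Matching Bounds). Let $f(s)=\ln(1+s)$, $\beta=0$, $T\ge10^4$ and $m\ge1$. Let $n\ge2\pi(mT)^{1/3}$ be even. The minimax regret of $m$-local policies on $\mathcal C_n$ over steady trajectories is

$$\Theta\Big(n\Big[\Big(\frac T{m^2}\Big)^{1/3}+\ln T\Big]\Big),$$

with absolute constants.

*Proof.* Here $G=1$, $\mu=1/9$, $H\le2n$ and $C=9n$, so (7) gives the upper bound. Theorem 2 gives the first term of the lower bound when $m^2\le T$. Otherwise that term is less than $1$. It remains to force regret $\Omega(n\ln T)$, which we do for all policies by Shtarkov's argument [2].

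For a string $\sigma\in\{0,1\}^T$, let exactly the ports of parity $\sigma_t$ have arrivals in slot $t$. Given $\sigma_1,\dots,\sigma_{t-1}$, let $\bar s^{\,0}$ and $\bar s^{\,1}$ be the expected average loads of the even and odd ports. Then $\bar s^{\,0}+\bar s^{\,1}\le2$. The conditional weights $(1+\bar s^{\,\sigma_t})/4$ therefore define a measure $\hat P$ on strings with total mass at most $1$. By Jensen's inequality, the policy earns at most $\frac n2\ln(4^T\hat P(\sigma))$.

For $p\in[\frac14,\frac34]$, it is feasible to give load $4p-1$ to every odd port and $3-4p$ to every even port. This earns $\frac n2\ln(4^TP_p(\sigma))$, where $P_p$ is the i.i.d. Bernoulli($p$) law. If the regret is at most $R$ on all steady trajectories, then $P_p(\sigma)\le e^{2R/n}\hat P(\sigma)$ for all such $p$ and all steady $\sigma$.

Take $p_i=\frac14+2i/\sqrt T$ for integers $0\le i\le\sqrt T/4$. Let $E_i$ consist of the steady strings whose fraction of ones differs from $p_i$ by less than $1/\sqrt T$. These sets are disjoint. Proposition 1 and Chebyshev's inequality give $P_{p_i}(E_i)\ge\frac23-\frac14=\frac5{12}$.

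Summing over $i$ yields $e^{2R/n}\ge5\sqrt T/48$. Hence $R\ge\frac n4\ln(T/100)\ge\frac n8\ln T$. ∎

Thus, on these rings, logarithmic regret per port is attainable exactly when $m=\Omega(\sqrt T/\ln^{3/2}T)$.

### 4.3 The Regret of OgaSched

OgaSched is the policy $y(t+1)=\Pi_{\mathcal Y}\big(y(t)+\eta_t\nabla q(x(t),y(t))\big)$.

**Theorem 4** (Step Sizes Do Not Suffice). Let $f(s)=\ln(1+s)$, $\beta=0$ and $T\ge4$, and let $n\ge4\pi\sqrt T$ be even. Start OgaSched on $\mathcal C_n$ from the equal split, with any step sizes $\eta_t\ge0$ fixed in advance. Then $R_T\ge n\sqrt T/500$ on some trajectory.

*Proof.* The gradients are nonnegative, so every server keeps allocating its whole capacity. The update is

$$\phi_r\leftarrow\Pi_{[-1/2,1/2]}\Big(\phi_r+\frac{\eta_t}2\big(x_ru'(s_r)-x_{r+1}u'(s_{r+1})\big)\Big).\tag{13}$$

One of the conditions $\eta_t>1/\sqrt T$ and $\eta_t\le1/\sqrt T$ holds in at least $T/2$ slots. Call those slots *active*. In the other slots we send no arrivals, which leaves $\phi$ unchanged.

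1) *Large steps.* We maintain $\phi_r=(-1)^r\delta/2$, so that $s_l=1+(-1)^l\delta$. In an active slot, send arrivals to the even ports if $\delta\le0$, and to the odd ports otherwise. Update (13) preserves this form of $\phi$.

The policy loses at least $n|\delta|/4$ in that slot against the equal split. Since $u'\ge\frac12$ on $[0,1]$, the update moves $\delta$ by at least $\min\{1,\eta_t/2\}\ge1/(2\sqrt T)$. Two consecutive active slots therefore cost at least $n/(8\sqrt T)$. There are at least $\lfloor T/4\rfloor\ge T/8$ disjoint such pairs, so $R_T\ge n\sqrt T/64$.

2) *Small steps.* Choose a multiple $\omega$ of $2\pi/n$ in $[1/(4\sqrt T),\,1/(2\sqrt T)]$, and put $p_l=(1+\cos\omega l)/2$. In each active slot, draw a fresh uniform $U\in[0,1]$ and set $x_l=\mathbf 1\{U\le p_l\}$. Then $\mathbb E|x_r-x_{r+1}|=|p_r-p_{r+1}|\le\omega/2$.

Write $u'(s_l)=\frac12-\lambda_l(\phi_l-\phi_{l-1})$, where $\lambda_l=1/(2+2s_l)\in(0,\frac12]$. The argument of the projection in (13) becomes

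$$\phi_r+\frac{\eta_t}2x_r\lambda_r(\phi_{r-1}-\phi_r)+\frac{\eta_t}2x_{r+1}\lambda_{r+1}(\phi_{r+1}-\phi_r)+\frac{\eta_t}4(x_r-x_{r+1}).$$

The first three terms apply a symmetric stochastic matrix to $\phi$. Neither this matrix nor the projection increases the $\ell_1$ norm. Consequently $\mathbb E\|\phi\|_1\le n\omega\sqrt T/8\le n/16$ at all times.

By concavity, the expected reward of the policy in an active slot is at most

$$\frac n2u(1)+\frac12\,\mathbb E\sum_r\phi_r(p_r-p_{r+1})\le\frac n2u(1)+\frac{n\omega}{64}.$$

Now use the loads (12) with $\psi=0$ and $\epsilon=\omega/3$. Since $|u''|\le1$ and $\omega\le1/4$, their expected reward in an active slot is at least

$$\frac n2u(1)+\frac{n\epsilon}8-\frac{n\epsilon^2}4\ge\frac n2u(1)+\frac{5n\omega}{144}.$$

The expected regret is therefore at least $\frac T2\cdot\frac{11n\omega}{576}\ge n\sqrt T/500$. ∎

On the same rings, (8) with $m=1$ gives regret $O(n(T\log T)^{1/3})$ on every trajectory.

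### 4.4 Extending to Graphs of Small Diameter

The ring must grow with $T$ for the cube-root lower bound to hold. To see this, assume diminishing returns. A central scheduler can simulate AccSched with $\theta=1$ and arbitrarily many exchanges, and by (6) it then has regret at most $15C\ln(eT)$.

On a connected graph, an $m$-local policy can learn all arrivals within $p=\lceil\operatorname{diam}(\mathcal G)/(2m)\rceil$ slots. Every server can then simulate $p$ copies of the central scheduler, one for each residue class of slots modulo $p$, as in [3]. The regret is at most $15pC\ln(eT)$. On $\mathcal C_n$ this is $O(\lceil n/m\rceil\ln T)$ per port. So, for strongly concave utilities, the term $n/(2\pi m)$ in Theorem 2 is also tight up to a logarithmic factor.

## 5 Related Works

Earlier work falls into two categories.

The first assumes a single learner with full information. The $O(\sqrt T)$ guarantee of [1] builds on Zinkevich's analysis [4], and Bhattacharjee et al. [5] prove $\sqrt T$ lower bounds for bipartite caching with linear rewards. Hazan et al. [6] obtain logarithmic regret from curvature. Our port update is a coordinate-wise proximal form of their method, and we do not claim the centralized logarithmic rate as new. Our server update is the Auslender–Teboulle form [7] of Nesterov's acceleration [8]. Coordinating users and resources through prices goes back to Kelly et al. [9].

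The second restricts communication. The closest work is by Wan et al. [10], who study $n$ learners that are each evaluated on the global loss. For strongly convex losses, they use accelerated gossip to obtain regret $O(n\rho^{-1/2}\log n\log T)$, where $\rho$ is the spectral gap. They also prove a nearly matching lower bound on a cycle. Van der Hoeven et al. [11] likewise derive lower bounds from the delay across a network. These upper bounds require strong convexity in the decision and depend on the network, or else give square-root rates. The lower bounds do not transfer to (1), where a server controls only its own allocation and can profit from local information.

Lin et al. [12] study networked online optimization with local actions and predictions. Their node costs are strongly convex in each agent's own action, which makes distant influence decay exponentially. The reward (1) lacks this property. Proposition 3 is an indistinguishability argument in the tradition of Linial [13], and the use of independent blocks follows lower bounds for delayed feedback [3]. To our knowledge, the cube-root upper and lower bounds, and the front construction behind the latter, are new.

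## 6 Conclusions

For strongly concave utilities and bounded local parameters, the $\sqrt T$ regret of OgaSched can be lowered to $T^{1/3}$ per job type, up to a logarithmic factor, without additional communication. No policy with one exchange per slot achieves a smaller exponent uniformly over graphs. For steady arrivals, the dependence on both the horizon and the number of exchanges is determined up to constants. For arbitrary arrivals, our bounds differ by a factor of at most $O((\log T)^{1/3})$, and we have not determined whether this factor is necessary.

## References

[1] H. Zhao, S. Deng, Z. Xiang, X. Yan, J. Yin, S. Dustdar, and A. Y. Zomaya, "Scheduling multi-server jobs with sublinear regrets via online learning," arXiv:2305.06572, 2023.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, 1987.

[3] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, 2002.

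[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[5] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2020.

[6] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[7] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, 2006.

[8] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, 1983.

[9] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, 1998.

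[10] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[11] D. van der Hoeven, H. Hadiji, and T. van Erven, "Distributed online learning for joint regret with communication constraints," arXiv:2102.07521, 2021.

[12] Y. Lin, J. Gan, G. Qu, Y. Kanoria, and A. Wierman, "Decentralized online convex optimization in networked systems," *ICML*, 2022.

[13] N. Linial, "Locality in distributed graph algorithms," *SIAM Journal on Computing*, 1992.
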